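# A Short Proof of Ibaraki's Approximation Theorem for the Multiple-Choice Continuous Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibaraki proved that the multiple-choice continuous knapsack problem, with $N$ items of nonnegative weight in classes of size at most $m$, can be solved with relative error less than $\varepsilon$ in $O(mKN^K)$ time, where $0<\varepsilon<1/4$ and $K=\lceil 1/(4(\varepsilon-\varepsilon^2))\rceil$. We give a short proof using a simpler algorithm, which selects at most $K-1$ items, caps the profits in the other classes at one explicit threshold, and rounds a greedy solution. For every integer $K\ge1$, it attains at least $4K/(4K+1)$ of the optimum in $O(N\log N+N^K)$ arithmetic operations. The case $K=1$ also improves Ibaraki's ratio $3/4$ to $4/5$.

## 1. Introduction

Let $N$ items be divided into classes $I_1,\dots,I_n$, each of size at most $m$. Item $e$ has weight $a_e\ge0$ and profit $c_e$, and the capacity is $b\ge0$. The *multiple-choice continuous knapsack problem* is

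$$
\begin{aligned}
P:\quad &\text{maximize } \sum_e c_ex_e\\
&\text{subject to } \sum_e a_ex_e\le b,\qquad 0\le x_e\le1,\\
&\qquad\text{at most one } x_e \text{ in each class is positive.}
\end{aligned}\tag{1.1}
$$

Items without positive profit can be discarded, so we assume $c_e>0$. We denote the optimal value by $z^0$ and assume $z^0>0$, so that ratios are defined. Time is measured in arithmetic operations and comparisons.

The problem was introduced in [8] and is also known as the complementarity knapsack problem [4]. Ibaraki [7] showed that it is NP-hard and analyzed two approximate algorithms. Breadth-1 search has ratio greater than $3/4$ and takes $O(mN\log N)$ time. Breadth-$K$ search, for $K\ge2$, has ratio greater than

$$\rho_K=\frac12+\frac12\sqrt{\frac{K-1}{K}}\tag{1.2}$$

and takes $O(mKN^K)$ time. This yields his main result [7, Theorem 7.5]: *for $0<\varepsilon<1/4$, a feasible solution of value greater than $(1-\varepsilon)z^0$ can be found in $O(mKN^K)$ time, where $K=\lceil1/(4(\varepsilon-\varepsilon^2))\rceil$.*

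Like the classical schemes for 0-1 problems [2, 5, 11] (see also [10]), breadth-$K$ search guesses the most profitable items of an optimal solution. Their total profit makes the rounding loss relatively small. In the continuous problem, however, a very profitable item may be used at a tiny level, so that it takes up a guess and contributes almost nothing. Handling this case is the hardest part of [7].

We guess instead the items whose *contribution* $c_ex_e$ exceeds a threshold $\tau$, and shrink the items of the other classes to profit at most $\tau$. The threshold is the largest contribution that $K$ items can all make at once. Hence at most $K-1$ items need to be guessed, and a solution of value $K\tau$ is available. Rounding loses at most $\tau/4$, which gives the ratio $4K/(4K+1)$.

Section 2 recalls the standard greedy solution of the LP relaxation [3, 8, 12] and two roundings due to Ibaraki. Lemma 2.1 is an additive form of the calculation in [7, Lemma 4.2]. Sections 3 and 4 give the algorithm and its analysis. The threshold and its use as a cap are, to our knowledge, new; for $K=1$ they adapt the familiar device of comparing a greedy solution with the best single item. Appendix A, which the main proof does not need, derives the ratio (1.2) for the original breadth-$K$ search from the same lemma.

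## 2. The LP Relaxation and its Rounding

The LP relaxation replaces the last condition of (1.1) by $\sum_{e\in I_i}x_e\le1$ for each $i$. In other words, each class chooses a (weight, profit) point in the convex hull of the origin and its items $(a_e,c_e)$.

Without raising its weight or lowering its profit, this point can be moved to the rising part of the upper boundary of the hull. We call that part the *chain* of the class. It begins at the highest point of weight zero, and its edges have positive, decreasing slopes.

Start each class at the beginning of its chain. Traverse the edges of all chains in order of nonincreasing slope, until the capacity or the edges run out. This order respects each chain. It also gives the most profitable fractional selection of edges of total weight at most $b$, since capacity is always spent at the best remaining rate. The resulting *greedy solution* $\bar x$ is therefore LP optimal. Let $\bar z$ be its value.

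At most one class stops in the interior of an edge. If none does, or if that edge starts at the origin, then $\bar x$ is feasible in $P$, and its *rounding* is $\bar x$ itself. Otherwise two items $u,v$ of that class satisfy

$$(\bar x_u,\bar x_v)=(1-\theta,\theta),\qquad 0<\theta<1,\quad a_u<a_v,\quad c_u<c_v,$$

and we say that $\bar x$ is *split at* $(u,v)$. Its *rounding* is then the better of the two solutions obtained by changing this pair to $(1,0)$ or to $(0,\theta)$. Neither change raises the weight, so both solutions are feasible in $P$.

**Lemma 2.1.** If $\bar x$ is split at $(u,v)$, rounding lowers its value by at most

$$\frac{c_u(c_v-c_u)}{c_v}\le\frac{c_v}{4}.$$

*Proof.* The two changes lose $\theta(c_v-c_u)$ and $(1-\theta)c_u$, respectively. Use the first if $\theta\le c_u/c_v$, and the second otherwise. The displayed inequality is $(c_v-2c_u)^2\ge0$. □

## 3. Approximate Algorithm by Capping

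Call a set of items *admissible* if its members lie in distinct classes. Let $T$ be an admissible set of $K$ items. To make each of them contribute $t\ge0$, put $x_e=t/c_e$ on $T$ and $x_e=0$ elsewhere. This is feasible exactly when

$$t\le t(T):=\min\Big\{\min_{e\in T}c_e,\ \frac{b}{\sum_{e\in T}a_e/c_e}\Big\},\tag{3.1}$$

where a quotient with denominator zero is read as $\infty$.

**Algorithm CAP($P,K$)**

**C1.** Compute $\tau=\max t(T)$ over all admissible sets $T$ of $K$ items. Record the corresponding solution, which has value $K\tau$. If $K>n$, take $\tau=0$ and record $x=0$.

**C2.** Put $s_e=\min\{1,\tau/c_e\}$. For each admissible set $S$ with $|S|\le K-1$, form a problem $P_S$ of capacity $b$ as follows.

- A class that meets $S$ keeps only its member of $S$, unchanged.
- Every other class is *capped*: each of its items $e$ is replaced by one of weight $s_ea_e$ and profit $s_ec_e\le\tau$. (If $\tau=0$, these items disappear.)

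Record the rounding of the greedy solution of $P_S$.

**C3.** Return the best recorded solution, and denote its value by $z^{(C)}$. □

A capped item at level $y$ is the original item at level $s_ey$. Thus every feasible solution of $P_S$ is read as a feasible solution of $P$ with the same value.

**Theorem 3.1.** CAP($P,K$) can be executed in $O(N\log N+N^K)$ time, with a constant independent of $K$.

*Proof.* Step C1 takes $O(K\binom NK)=O(N^K)$ time. Since $\tau$ does not depend on $S$, every chain used in C2 belongs to one of the $n$ capped classes or to one of the $N$ single items. These chains have at most $2N$ edges in all. The convex hull of $k$ planar points takes $O(k\log k)$ time [6], so we can construct all these edges and sort them by slope once, in $O(N\log N)$ time.

Each $P_S$ then needs one $O(N)$ pass through the sorted list, skipping the edges that do not belong to it. The number of sets $S$ is at most $\sum_{k<K}N^k/k!\le3N^{K-1}$. □

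## 4. Analysis of the Algorithm

**Theorem 4.1.** For every integer $K\ge1$,

$$\frac{z^{(C)}}{z^0}\ge\frac{4K}{4K+1}.$$

*Proof.* Let $x^0$ be an optimal solution, and consider the admissible set

$$S=\{e: c_ex^0_e>\tau\}.$$

If $S$ contained $K$ items, we could lower their contributions to the smallest of them and drop all other items. This would give a set $T$ with $t(T)>\tau$. Hence $|S|\le K-1$, and $S$ is examined in C2.

Every $e\notin S$ has $x^0_e\le s_e$, so $x^0$ corresponds to a feasible solution of $P_S$. The LP value of $P_S$ is therefore at least $z^0$. A split needs two items of one class, so it can occur only in a capped class, where all profits are at most $\tau$. Lemma 2.1 gives $z^{(C)}\ge z^0-\tau/4$, and C1 gives $z^{(C)}\ge K\tau$. Consequently

$$z^0\le z^{(C)}+\frac{\tau}{4}\le\Big(1+\frac1{4K}\Big)z^{(C)}.\qquad\square$$

**Theorem 4.2.** For $0<\varepsilon<1/4$, a feasible solution of $P$ with value greater than $(1-\varepsilon)z^0$ can be found in $O(N^{\lceil1/(4\varepsilon)\rceil})$ time.

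*Proof.* Take $K=\lceil1/(4\varepsilon)\rceil$. Then $K\ge2$ and $1/(4K+1)<\varepsilon$. Apply Theorems 3.1 and 4.1. □

Since $1/(4\varepsilon)<1/(4(\varepsilon-\varepsilon^2))$, this proves Ibaraki's theorem, with no larger exponent and without the factor $mK$. For each fixed $K\ge2$ the guarantee is also stronger, because

$$\frac{4K}{4K+1}>1-\frac1{4K}>\rho_K.$$

For $K=1$ we obtain the ratio $4/5$ in $O(N\log N)$ time. Finally, the analysis of CAP cannot be improved.

**Theorem 4.3.** For every $K\ge1$ and $0<\delta<1$, some instance has $z^{(C)}/z^0\le(4K+\delta)/(4K+1)$.

*Proof.* Write items as (weight, profit). Take $K$ classes with items $u=(0,2)$ and $v=(2,4)$, one class with the single item $w=(2,2+\delta)$, and $b=2K+1$. Taking every $v$ and half of $w$ shows that $z^0\ge4K+1$.

Here $\tau=4$, so C1 records the value $4K$ and capping changes nothing. It suffices to show that, in each solution recorded in C2, one of the first $K$ classes contributes at most $2$. This is clear if $S$ contains an item $u$. Otherwise each of the $K+1$ chains is one edge of weight $2$. The greedy solution stops halfway along the last edge, which joins $u$ to $v$ in a class not meeting $S$. Both changes used in rounding leave that class with contribution $2$. □

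## 5. Discussion

Another route to an approximation scheme is dynamic programming with scaled profits. Ibaraki [7, Section 8] points to Lawler's scheme [9] for the 0-1 version of $P$. To adapt it, one shows that a single fractional item suffices, treats that item separately, and bounds the error of the dynamic program on the rest. Bai and Cardonha [1] follow this plan for a related problem with a cardinality constraint.

That route is polynomial in $1/\varepsilon$ and is faster than CAP for small $\varepsilon$. Lawler's time bound $O(nN/\varepsilon)$ does not, however, give the $O(mN\log N)$ bound for ratio $3/4$. The present proof covers both of Ibaraki's approximation bounds with one argument. It needs no dynamic program, no preliminary estimate of $z^0$, and no structural property of an optimal solution of $P$. It also avoids the third rounding, the repeated LP updates and the branching analysis of [7].

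## Appendix A. The Ratio of the Original Breadth-$K$ Search

We prove [7, Theorem 7.4] using only Section 2. Order the items by nonincreasing profit. Let $D$ and $F$ be disjoint sets such that $D\cup F$ is admissible, $1\le|D\cup F|\le K-1$, $|F|\le1$, and $D$ has weight at most $b$. The problem $P(D,F)$ is obtained by fixing $x_e=1$ on $D$ and deleting each item outside $D\cup F$ that precedes, or shares a class with, a member of $D\cup F$.

Breadth-1 search on $P(D,F)$ computes the greedy solution, with $D$ fixed, and records its rounding. If the solution is split at $(u,v)$, the search deletes $v$ and repeats. Otherwise it stops.

Breadth-$K$ search does this for every $P(D,F)$, omitting only problems that an LP bound shows cannot improve on a recorded solution. It also examines some further candidates. We use only the fact that its output value $z^{(A)}$ is at least the value of every rounding just described.

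**Theorem A.1.** For $K\ge2$ we have $z^{(A)}\ge\rho_Kz^0$. The inequality is strict for rational data.

*Proof.* Write $\rho=\rho_K$, so that $4K\rho(1-\rho)=1$. Since $K(K-1)$ is not a square, $\rho$ is irrational. For rational data $z^{(A)}/z^0$ is rational, so it suffices to prove the weak inequality.

Call a greedy solution *good* if it is not split, or if it is split at $(u,v)$ and has $K-1$ items of profit at least $c_v$ at level $1$. We claim that the rounding of a good solution has value $z\ge\rho\bar z$. In the split case, scale profits so that $c_v=1$, and put $s=1-c_u$. The change to $(1,0)$ shows that $z\ge K-s$, and Lemma 2.1 gives $\bar z-z\le s(1-s)$. Hence

$$z-\rho\bar z\ge(1-\rho)(K-s)-\rho s(1-s)=\frac{(1-2\rho s)^2}{4\rho}\ge0.$$

It remains to find, in one of the searches, a good solution of value at least $z^0$.

Choose an optimal $x^0$ with at most one fractional variable. One is obtained by applying the greedy rule to the support of any optimal solution. Let $D\cup F$ consist of the first $K-1$ items in the support of $x^0$, or all of them if there are fewer. Put the fractional item in $F$ if it is among these, and put the others in $D$. Then $x^0$ is feasible in $P(D,F)$.

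Follow the search on $P(D,F)$ to the first greedy solution $\bar x$ that is either not split, or split at $(u,v)$ with $x^0_v>0$. No item used by $x^0$ has yet been deleted, so $\bar z\ge z^0$. If $\bar x$ is good, we are done.

Otherwise $\bar x$ is split. The item $v$ is used by $x^0$ and lies outside $D\cup F$. Thus $D\cup F$ has $K-1$ members, all of profit at least $c_v$. Since $\bar x$ is not good, $F$ consists of one item $f$, and

$$e\notin D,\ \bar x_e=1\quad\Longrightarrow\quad c_e<c_v.\tag{A1}$$

In particular $\bar x_f=0$, because only $u$ and $v$ are fractional in $\bar x$.

Let $\lambda>0$ be the slope of the edge from $u$ to $v$. Write $a(x)$ for the weight of $x$, and put

$$r_e=c_e-\lambda a_e,\qquad r(x)=\sum_er_ex_e.$$

The greedy rule has traversed every edge of slope above $\lambda$ and none of slope below $\lambda$. So, in each class not meeting $D$, its choice maximizes $r$ over the origin and the remaining items. In the split class, both $u$ and $v$ are maximizers. Since $\bar x_f=0$, we have $r_f\le0$.

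Let $g$ be the $K$-th item in the support of $x^0$. Then $x^0_g=1$, and either $g=v$ or $g$ precedes $v$ and lies in another class. Define two vectors:

- $x'$ is $x^0$ with $f$ removed.
- $x''$ is $\bar x$ with the choices in the classes of $v$ and $g$ replaced by $v$ and $g$ at level $1$.

By (A1) and the choice of $g$, both satisfy all constraints of $P'=P(D\cup\{g\},\emptyset)$, except possibly the capacity. Moreover,

$$a(x')\le b\le a(x''),\qquad r(x'')\ge r(x')\ge r(x^0).\tag{A2}$$

To check the weights, note that $a(\bar x)=b$ and that moving to $v$ raises the weight. If $g\ne v$, the item or origin displaced by $g$ has smaller profit by (A1) and no smaller $r$, so it is lighter than $g$. To check the values of $r$, note that $x'$ and $x''$ agree on the classes of $D\cup\{g\}$, and that $x''$ maximizes $r$ in every other class. The last inequality follows from $r_f\le0$.

By (A2), some convex combination $x$ of $x'$ and $x''$ has weight exactly $b$. It is feasible in the LP relaxation of $P'$, and its value is

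$$r(x)+\lambda b\ge r(x^0)+\lambda a(x^0)=z^0.$$

So the first greedy solution of $P'$ has value at least $z^0$. It is good, because the $K-1$ fixed items of $P'$ precede all its free items. □

The idea of exchanging $f$ for a later item comes from [7, Lemma 7.3], where that item is $v$. We use $g$ because fixing $v$ could delete items of $x^0$ that precede it.
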